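# Reward Design by Ordering: Steering Softmax Policy Gradient with a Few Generic Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated reward design usually trains one policy per candidate reward and keeps the best, so it succeeds only if some candidate is already good. We show that this requirement can disappear when the candidates take turns training a single policy. Consider tabular softmax policy gradient in any finite discounted MDP with $A\ge3$ actions and a full-support initial distribution. For almost every choice of $A$ rewards that sum to zero, the learner can be brought arbitrarily close to *any* policy by choosing the order of sufficiently many small updates. This holds even if every reward receives the same number of updates. The number $A$ is independent of the number of states and is optimal for the gradient flow, whereas selection can need exponentially many candidates. With generic overparameterized log-linear policies, two generic reward components with signed weights connect almost all policies. These are existence results with no bound on training time. For layered MDPs with a fixed horizon and a fixed $A\ge3$, we also give an explicit constant-size candidate set and an ordering, computed from the MDP and the learner's parameters, that uses polynomially many episodes.

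## 1 Introduction

In reinforcement learning (RL), the reward used for training often differs from the reward that defines the task. Methods such as Eureka (Ma et al., 2024) and ORSO (C. Zhang et al., 2025) automate the choice. They generate candidate shaping rewards, train a separate policy on each, and return the policy with the highest task return. ORSO uses online model selection (Dann et al., 2024) to decide how much training each candidate receives.

This approach assumes that one candidate leads to a good policy by itself. When that fails, the remedy is to generate more candidates. This leaves a basic question: how rich must a set of rewards be before it can teach a task?

We study the question when all candidates update one shared policy, so that the designer controls their order as well as their shares. One might expect little gain. A few rewards span a tiny part of the reward space, and for the natural policy gradient flow their order has no effect at all. Ordinary policy gradient behaves very differently. For finite MDPs with $S$ states, $A$ actions and a full-support initial distribution, we prove the following.

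- **Order alone is universal.** For tabular softmax policies with $A\ge3$, almost every set of $A$ rewards summing to zero can approximately teach every policy, with equal shares for all rewards (Theorem 4.1 and Corollary 4.2).
- **The count is sharp.** The gradient flow needs $A$ rewards even when $S=1$. Selection can need $e^{\Omega(S)}$ rewards (Propositions 4.3 and 4.4).
- **Shared features lower the count.** For almost every overparameterized log-linear policy class, two generic components with signed weights connect almost all policies, for every $A\ge2$ (Theorem 4.5).
- **Ordering can be efficient.** In layered MDPs with fixed horizon and fixed $A\ge3$, a constant number of explicit rewards teaches any policy. The number of episodes is polynomial in the inverse accuracy and the inverse of the smallest initial probability (Theorem 5.1).

The candidates need no relation to the task. The order does depend on the MDP and on the target policy.

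## 2 Preliminaries

**Reinforcement Learning (RL).** Let $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma,\rho_0)$ be a finite MDP with $\gamma\in[0,1)$. Episodes may terminate, so $P$ may be substochastic. **Throughout, $\rho_0(s)>0$ for every state.** We identify a reward with its mean $f\in\mathbb R^{\mathcal S\times\mathcal A}$. Its expected discounted return is $\mathcal J_f$ and its advantage function is $\mathrm{Adv}^\pi_f=Q_f^\pi-V_f^\pi$. The occupancy of a state is $d^\pi(s)=\sum_t\gamma^t\Pr(s_t=s)\ge\rho_0(s)$.

**Policy Gradient.** A tabular softmax policy has $\pi(a\mid s)\propto e^{\theta(s,a)}$. Training on $f$ follows the flow

$$\dot\theta(s,a)=\frac{\partial\mathcal J_f}{\partial\theta(s,a)}=d^\pi(s)\,\pi(a\mid s)\,\mathrm{Adv}_f^\pi(s,a).\tag{1}$$

The right side is smooth and bounded, so solutions exist for all time. A *sampled update* is $\theta\leftarrow\theta+\eta\hat g$, where $\hat g$ is an unbiased gradient estimate with bounded entries. An example is REINFORCE on one episode of bounded length.

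**Notation.** Put $m=A-1$ and $\mathcal A=\{0,\dots,m\}$. We normalize $\sum_a\theta(s,a)=0$, which (1) preserves. A policy is *interior* if all its action probabilities are positive. Policies are compared in the maximum norm, and "almost every" refers to Lebesgue measure.

## 3 Method: Reward Design as a Control Problem

C. Zhang et al. (2025) illustrate reward generation with random linear combinations of a few components. We use the same kind of reward space. Given components $c_1,\dots,c_k$ and $u\in\mathbb R^k$, write $f_u=\sum_iu_ic_i$.

**Definition 3.1 (Reward Schedule).** A *stage* of weight $u$ runs the gradient flow of $f_u$ for one unit of time. A *schedule* is a finite sequence of stages $u^1,\dots,u^L$, each starting from the policy left by the previous one. Its *total weight* is $\sum_ju^j$.

Scaling up $u$ is the same as training for longer. Selecting a reward, tuning its weights and choosing a stopping time therefore all amount to a schedule with one stage.

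### 3.1 Park, Adjust, Unpark

Set $w(s,a)=e^{-\theta(s,a)}$ and $Z_s=\sum_ae^{\theta(s,a)}$. Then $\prod_aw(s,a)=1$, and (1) becomes

$$\dot w(s,a)=-\frac{d^\pi(s)}{Z_s}\,\mathrm{Adv}_f^\pi(s,a).\tag{2}$$

The advantages set the direction in which a state moves, while the state's own position affects its speed through $Z_s$. A sequence of rewards that cancels in total can therefore leave a different displacement at each state. Algorithm 1 uses these displacements to control the states separately.

**Algorithm 1: Steering from $\pi$ to $\pi'$**

1. **Park.** Train on $c_1$ for a long time $T$.
2. **Adjust.** Apply triples of stages $(u,v,-u)$ to reach the point at which step 1 would have parked $\pi'$.
3. **Unpark.** Train on $-c_1$ for time $T$.

After rescaling, parking sends every policy close to one common point. It also makes the policy nearly deterministic, which removes the interaction between states. A global problem in an arbitrary MDP thus becomes a local problem for an explicitly solvable system.

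## 4 Theoretical Guarantees

**Theorem 4.1.** *Let $A\ge3$ and use tabular softmax policies. For almost every choice of $A-1$ components, the following holds. For all interior policies $\pi,\pi'$ and every $q\in\mathbb R^{A-1}$, some schedule of total weight $q$, with at most $3(S+1)(A-1)+2$ stages, takes $\pi$ exactly to $\pi'$.*

The proof is in Appendix A. The theorem says that the total weight places no constraint on the final policy. Taking $q=0$ gives a statement about the order of sampled updates, proved in Appendix B.

**Corollary 4.2.** *For components as in Theorem 4.1, take the $A$ candidates $c_1,\dots,c_{A-1}$ and $-\sum_ic_i$. Fix an interior initial policy and $\epsilon,\delta>0$. There are a step size $\eta$ and an integer $B$ such that, for every policy $\pi'$, some fixed ordering of exactly $B$ sampled updates on each candidate ends within $\epsilon$ of $\pi'$ with probability at least $1-\delta$.*

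In particular, $\pi'$ can be optimal for any task reward. Selection needs far more candidates to achieve this.

**Proposition 4.3.** *Let $A\ge3$ and $\gamma=0$, with $\rho_0$ and the initial policy uniform. Let $\mathcal R$ be a set of fewer than $e^{S/18}$ rewards, or the set of all weightings of $k$ components with $k\ln(SA^2)<S/18$. There is a task with optimal return $1$ on which running (1) with any single $f\in\mathcal R$, for any length of time, gives return at most $3/4$.*

The next result shows what cannot be improved in Theorem 4.1. Both propositions are proved in Appendix C.

**Proposition 4.4.** *For tabular softmax policies and a fixed interior initial policy:*

1. *If $S=1$ and $\gamma=0$, schedules with fewer than $A-1$ components reach a null set of policies. Switching among fewer than $A$ candidates misses an open set.*
2. *With $A-1$ components, schedules with fewer than $S$ stages reach a null set.*
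3. *If $A=2$ and $\gamma=0$, the final policy depends only on the total weight. The same holds in every MDP for the natural gradient flow $\dot\theta=\mathrm{Adv}^\pi_f$. In both cases, reaching all interior policies requires $S(A-1)$ components.*

The restrictions on $A$ come from the symmetry of the tabular parameterization. Generic features remove them.

**Theorem 4.5.** *Let $A\ge2$ and $\pi(a\mid s)\propto\exp\langle\vartheta,\varphi(s,a)\rangle$, with features of dimension at least $S(A-1)$. Train by $\dot\vartheta=\nabla_\vartheta\mathcal J_f$. For almost every $\varphi$, almost every $c_1$ and almost every $c_2$, there is a relatively closed null set of interior policies such that any two interior policies outside it are joined by a schedule in $c_1,c_2$.*

The proof is in Appendix D. Two components are optimal, since one component traces a single curve.

## 5 Polynomial-Time Implementation

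Theorem 4.1 bounds the number of stages but not their length. With an explicit candidate set we can bound the number of episodes.

Call an MDP *layered* with horizon $H$ if its states are split into $H$ layers, transitions lead from each layer to the next, and episodes end after the last layer. Number the states $j(s)=1,\dots,S$. For each layer, take the following rewards, set to zero outside that layer:

$$\pm(j(s)/S)^i\,\mathbb 1\{a=0\}\quad(i=0,1,2),\qquad \pm\mathbb 1\{a=b\}\quad(b=1,\dots,m).\tag{3}$$

These $2H(A+2)$ candidates depend on neither the transition probabilities nor the task.

**Theorem 5.1.** *For each $A\ge3$ and $H\ge1$ there is a constant $C$ with the following property. Take a layered MDP with $\mu=\min_s\rho_0(s)$, a target policy $\pi'$, and $\epsilon,\delta\in(0,1/2)$. Tabular softmax REINFORCE, started from the uniform policy with a suitable constant step size, can be brought within $\epsilon$ of $\pi'$ with probability at least $1-\delta$ by switching among the rewards (3). This takes at most*

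$$\left(\frac{C\ln(2/\delta)}{\mu\epsilon}\right)^{C}$$

*episodes. The order is computed from the MDP, the target and the learner's current parameters.*

For uniform $\rho_0$ the bound is polynomial in $S$. The proof, in Appendix E, uses the reward $(j(s)-j_0)^2\mathbb 1\{a=0\}$ to park every state of a layer except one. The remaining state can then be trained almost in isolation.

## 6 Related Work

Abel et al. (2021) study which tasks a single Markov reward can express. Policy teaching and reward poisoning (Rakhsha et al., 2020; X. Zhang et al., 2020) force a target policy by editing rewards at individual state–action pairs. In our setting the rewards are fixed before the target is chosen, and their number does not grow with $S$. Shumailov et al. (2021) manipulate supervised learning by reordering data, and Adamczyk et al. (2026) study curricula as paths through reward weights.

The closest viewpoint is that of H. Zhang et al. (2026), who use geometric control to steer follow-the-regularized-leader learners in games. Lobry (1972) showed that a generic pair of vector fields is bracket generating, and Agrachev et al. (2016) study ensembles driven by a common control. Genericity among all vector fields does not settle our problem, because rewards give only a special finite-dimensional family. Proposition 4.4 shows that the conclusion can fail within such a family.

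Global convergence of softmax policy gradient is due to Agarwal et al. (2021), with rates by Mei et al. (2020) and exponential lower bounds by G. Li et al. (2021). Lemma A.1 gives the asymptotic form of the flow that we need. The irrelevance of order for natural gradients reflects their known mirror-descent structure (Müller & Montúfar, 2024; see also Z. Li et al., 2022). Step 2 of Appendix D adapts the non-integrability argument of Yoshida (1983).

## 7 Conclusion

A candidate set with no good reward can still contain everything needed to teach a task. For tabular softmax policy gradient with at least three actions and full-support starts, the number of rewards that controls one state generically controls the whole MDP. The same result carries a warning: knowing which rewards were used, and how often, does not by itself constrain the trained policy.

### 7.1 Limitations and Future Work

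We do not give an efficient way to find the order from task evaluations alone. Theorems 4.1 and 4.5 do not bound training time, and the exponent in Theorem 5.1 grows with $A$ and $H$. All our constructions need a full-support initial distribution and candidates that can cancel one another. Removing either requirement is open, as is an extension to deep networks trained with PPO. We report no experiments.

## A Proof of Theorem 4.1

For a deterministic policy $\pi$, the linear map

$$f\mapsto\big(\mathrm{Adv}^\pi_f(s,a)\big)_{s,\;a\ne\pi(s)}\tag{4}$$

is onto. Indeed, if $f$ vanishes on the actions of $\pi$, then $V^\pi_f=0$ and $\mathrm{Adv}^\pi_f=f$.

Consequently, outside finitely many hyperplanes, $c_1$ has a unique optimal action at every state. Fix such a $c_1$. Relabel its optimal actions as $0$, and call its optimal policy $\pi^0$. Write $w_s=(w(s,1),\dots,w(s,m))$ and $\Pi(y)=\prod_{a=1}^my_a$. The vectors $w_s\in\mathbb R^m_{>0}$ are coordinates on interior policies, and

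$$Z_s=\frac{\Pi(w_s)}{\pi(0\mid s)},\qquad\frac{\pi(a\mid s)}{\pi(0\mid s)}=\frac1{w(s,a)\,\Pi(w_s)}.\tag{5}$$

### A.1 Parking

**Lemma A.1.** *There are vectors $\bar y_s\in\mathbb R^m_{>0}$, depending only on $\mathcal M$ and $c_1$, such that the flow of $c_1$ from any interior policy satisfies $t^{-1/A}w_s(t)\to\bar y_s$.*

*Proof.* Let $d^\pi_{s'}$ be the occupancy from start state $s'$. Along the flow,

$$\frac{d}{dt}V^\pi_{c_1}(s')=\sum_{s,a}d^\pi_{s'}(s)\,d^\pi(s)\,\pi(a\mid s)^2\,\mathrm{Adv}^\pi_{c_1}(s,a)^2\ge0.$$

The values are bounded, so they converge. Hence each advantage has a limit, which we call $-\Delta(s,a)$.

Put $\sigma_s(t)=\int_0^td^\pi(s)/Z_s$. If $\sigma_s$ were bounded, (2) would bound every $w(s,a)$ above. This would bound $Z_s=\sum_a\prod_{b\ne a}w(s,b)$, and then $d^\pi(s)\ge\rho_0(s)$ would make $\sigma_s$ unbounded. So $\sigma_s\to\infty$, and (2) gives $w(s,a)/\sigma_s\to\Delta(s,a)$.

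Since $w>0$, we have $\Delta\ge0$. Some advantage at each state is always nonnegative, so $\min_a\Delta(s,a)=0$. The limiting values therefore satisfy the Bellman optimality equation. Thus $\Delta_s=(\Delta(s,a))_{a\ge1}$ is the vector of optimal action gaps, which is positive. By (5), $\pi\to\pi^0$ and

$$\frac{d}{dt}\sigma_s^A\to\frac{A\,d^{\pi^0}(s)}{\Pi(\Delta_s)}.$$

The lemma follows with $\bar y_s=\big(A\,d^{\pi^0}(s)/\Pi(\Delta_s)\big)^{1/A}\Delta_s$. ∎

### A.2 The Limit System

Define $m\times m$ matrices by $(C_su)_a=-d^{\pi^0}(s)\,\mathrm{Adv}^{\pi^0}_{f_u}(s,a)$. For large $R$, put $y_s=w_s/R$, and let $y_\bullet$ be the total weight used so far divided by $R^A$. By (2) and (5), during a stage of weight $R^Au$,

$$\dot y_{s,a}=-\frac{d^\pi(s)\,\pi(0\mid s)\,\mathrm{Adv}^\pi_{f_u}(s,a)}{\Pi(y_s)},\qquad\dot y_\bullet=u.\tag{6}$$

As $R\to\infty$, (5) shows that $\pi\to\pi^0$ uniformly for the $y_s$ in compact subsets of the positive orthant. On such sets, (6) converges uniformly to

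$$\dot y_s=\frac{C_su}{\Pi(y_s)},\qquad\dot y_\bullet=u.\tag{7}$$

We study (7) near $\bar y=((\bar y_s)_s,e_1)$. Write $b=C_su$. At time $t$, state $s$ is at $\bar y_s+\sigma b$, where $\sigma=\sigma(t)$ solves

$$\int_0^\sigma\Pi(\bar y_s+\lambda b)\,d\lambda=t.\tag{8}$$

If $b$ has a negative entry, this line leaves the orthant at some $\sigma^*(b)$. Let $\tau_s(u)$ be the corresponding finite time. It is continuous in $u$.

**Lemma A.2.** *For almost every $c_2,\dots,c_m$, all the $C_s$ are invertible, and for some $u^\circ$ the times $\tau_s(u^\circ)$ are finite and pairwise distinct.*

*Proof.* The first column of each $C_s$ is positive. By (4), the remaining columns of all the matrices are jointly an onto linear function of $c_2,\dots,c_m$. This gives invertibility almost everywhere.

For an integer $M$, consider $u=e_2-Me_1$. The vectors $(C_su)_s$ are an onto affine function of $c_2$. The exit time is homogeneous of degree $-1$ in $b$, so each finite level set meets every ray at most once and is null. By Fubini's theorem, almost every $c_2$ gives no tie between finite exit times, for any $M$. For large $M$, all exit times are finite. ∎

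Fix such components. For small $u$, run the stages $(u,\varepsilon v,-u)$ in (7) from $\bar y$. Write the endpoint as $\bar y+\varepsilon L_uv+o(\varepsilon)$.

**Lemma A.3.** *The vectors $L_uv$ span $\mathbb R^{(S+1)m}$.*

*Proof.* We first compute $L_{tu}v$. Its $y_\bullet$ block is $v$. For state $s$, take $b$ and $\sigma$ from (8), and put

$$D=\int_0^\sigma\nabla\Pi(\bar y_s+\lambda b)\,d\lambda.$$

To first order, the middle stage displaces the state by $\varepsilon h$, where $h=C_sv/\Pi(\bar y_s+\sigma b)$. The last stage moves parallel to $b$ and ends at $\bar y_s+\varepsilon h+\varepsilon\ell b$, where

$$\int_{\varepsilon\ell}^{\sigma}\Pi(\bar y_s+\varepsilon h+\lambda b)\,d\lambda=t.$$

Differentiating at $\varepsilon=0$ gives $\ell=\langle D,h\rangle/\Pi(\bar y_s)$. Hence

$$(L_{tu}v)_s=\frac1{\Pi(\bar y_s+\sigma b)}\left(C_sv+\frac{\langle D,C_sv\rangle}{\Pi(\bar y_s)}\,b\right).\tag{9}$$

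The right side is real analytic in $t$ for $0\le t<\tau_s(u)$.

Suppose that $\omega=((\omega_s)_s,\omega_\bullet)$ is orthogonal to every $L_uv$, and that $I=\{s:\omega_s\ne0\}$ is nonempty. Let $s$ be the state of $I$ with the smallest exit time at $u^\circ$. It remains the unique such state for $u$ in a neighborhood $U$ of $u^\circ$. For $u\in U$ and small $t$,

$$\langle\omega_\bullet,v\rangle+\sum_{s'\in I}\langle\omega_{s'},(L_{tu}v)_{s'}\rangle=0.$$

With its terms given by (9), this identity extends by analyticity to all $t<\tau_s(u)$.

Multiply it by $\Pi(\bar y_s+\sigma b)$ and let $t\uparrow\tau_s(u)$. This factor tends to zero, and all terms other than that of $s$ stay bounded. Since $v$ is arbitrary and $C_s$ is invertible,

$$\omega_s+\frac{\langle\omega_s,b\rangle}{\Pi(\bar y_s)}D^*(b)=0,\qquad D^*_j(b)=\int_0^{\sigma^*(b)}\prod_{a\ne j}(\bar y_{s,a}+\lambda b_a)\,d\lambda.$$

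So $D^*(b)$ is parallel to $\omega_s$ for every $b$ in the open set $C_sU$.

Choose $b$ in this set for which exactly one coordinate reaches zero first, say coordinate $1$. Since $m\ge2$, there is a coordinate $2$. A small increase in $b_2$ leaves $\sigma^*$ and $D_2^*>0$ unchanged, and strictly increases $D_1^*$. This changes the direction of $D^*$, a contradiction.

Hence $I$ is empty. Then $\langle\omega_\bullet,v\rangle=0$ for all $v$, so $\omega=0$. ∎

### A.3 Returning to the MDP

Let $N=(S+1)m$, and choose a basis $L_{u_1}v_1,\dots,L_{u_N}v_N$. For $\alpha\in\mathbb R^N$ near zero, let $E(\alpha)$ be the endpoint of (7), started at $\bar y$, under the stages

$$u_1,\ \alpha_1v_1,\ -u_1,\ \dots,\ u_N,\ \alpha_Nv_N,\ -u_N.\tag{10}$$

Then $E(0)=\bar y$, and the derivative of $E$ at $0$ is invertible. So $E$ has a continuous local inverse $\alpha(\cdot)$ on a small closed ball $\mathcal B$ around $\bar y$. The trajectories involved stay in a compact set on which all $y_s$ are positive.

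Let $y^R$ be the rescaled result of applying the stage $R^Ae_1$ to $\pi$, with $y_\bullet=e_1$. Let $z^R$ be the rescaled result of applying it to $\pi'$, with last block $e_1+q/R^A$. By Lemma A.1, both tend to $\bar y$.

Let $E_R(\alpha)$ be the endpoint of the true system (6) under (10), started at $y^R$. By Grönwall's inequality, $E_R(\alpha(z))\to z$ uniformly on $\mathcal B$. For large $R$, the continuous map

$$z\mapsto z^R+z-E_R(\alpha(z))$$

therefore sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, and at that point $E_R(\alpha(z))=z^R$.

Now run the stage $R^Ae_1$, then (10) scaled by $R^A$, then $-R^Ae_1$. The last stage reverses the parking of $\pi'$, so the schedule ends at $\pi'$. It has total weight $q$ and $3N+2$ stages. ∎

## B Sampled Updates

Fix an integer $\ell$ and let $\eta=\ell^{-2}$. To train for one unit of time on a convex combination $f=\sum_it_if^i$ of candidates, run $\ell$ blocks of $\ell$ sampled updates. In each block, use $f^i$ a number of times within $1$ of $\ell t_i$.

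**Lemma B.1.** *Over $T$ units of time, with probability at least $1-\delta$, the linear interpolation of the block endpoints satisfies*

$$\dot\theta=\nabla\mathcal J_f(\theta)+e(t),\qquad\|e(t)\|_\infty\le C\sqrt{\ln(2SAT\ell/\delta)/\ell}.$$

*Here $C$ depends only on the number of candidates, the bound on the estimates, and the Lipschitz constant of the gradients in the maximum norm.*

*Proof.* A block lasts time $1/\ell$, so the slope on it is the average of its $\ell$ estimates. Movement within the block and rounding of the shares each change that average by $O(1/\ell)$. Azuma's inequality bounds the sampling error. A union bound over the $SA$ coordinates and $T\ell$ blocks finishes the proof. ∎

*Proof of Corollary 4.2.* Choose a finite $\epsilon/2$-net of the policies, consisting of interior policies. Theorem 4.1 gives a schedule of total weight zero for each point of the net.

Write each stage $u$ as a nonnegative combination of the candidates, with coefficients $t_A=\|u\|_\infty$ and $t_i=u_i+t_A$ for $i<A$. Since the total weight is zero, all candidates receive the same total time. The equal mixture of the candidates is the zero reward. By adding it, we can give every stage an integer duration and give all the schedules a common duration $T$.

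By Lemma B.1 and Grönwall's inequality, the sampled endpoints converge in probability to their targets as $\ell\to\infty$. Rounding changes each candidate's count by $O(T\ell)$. Append updates to bring all counts, in all the schedules, to one common number $B$. These updates move $\theta$ by $O(T/\ell)$, so a large $\ell$ suffices. ∎

## C Proofs of Propositions 4.3 and 4.4

On $\{w\in\mathbb R^A_{>0}:\prod_aw_a=1\}$, the map $w\mapsto[w]\in\mathbb R^A/\mathbb R\mathbf 1$ is a diffeomorphism. Indeed, $\prod_a(w_a+\lambda)$ increases from $0$ to $\infty$, with positive derivative, on the range of $\lambda$ where all factors are positive. When $\gamma=0$, (2) gives

$$\frac{d}{dt}[w(s,\cdot)]=-\frac{\rho_0(s)}{Z_s}[f(s,\cdot)].\tag{11}$$

*Proof of Proposition 4.3.* By (11), training on $f$ from the uniform policy orders the action probabilities at $s$ as $f(s,\cdot)$ orders the actions. Only a unique maximizer of $f(s,\cdot)$ can have probability above $1/2$. Call the list of unique maximizers the *pattern* of $f$.

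For $k$ components, the pattern of $f_u$ is determined by the signs of $N=S\binom A2$ linear forms in $u$. There are at most $(2N+1)^k\le(SA^2)^k$ sign vectors. In both cases of the proposition, there are thus fewer than $e^{S/18}$ patterns.

Choose actions $a^*(s)$ independently and uniformly, and let $r(s,a)=\mathbb 1\{a=a^*(s)\}$. By Hoeffding's inequality, a given pattern agrees with $a^*$ at more than half the states with probability at most $e^{-S/18}$. So some $a^*$ agrees with every pattern at no more than half the states. Every return is then at most $\frac12+\frac12\cdot\frac12=\frac34$. ∎

*Proof of Proposition 4.4.* (1) By (11), $[w]$ stays in a translate of the span of the components, inside a space of dimension $A-1$. With at most $A-1$ candidates, it stays in a translate of a cone generated by at most $A-1$ vectors. Such a cone lies in a half-space.

(2) The endpoint of $L$ stages is a smooth function of $L(A-1)$ numbers, and the policies form a space of dimension $S(A-1)$.

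(3) For $A=2$ and $\gamma=0$, put $x=w(s,1)-w(s,0)$. Then $Z_s(x)\dot x=\rho_0(s)(f(s,0)-f(s,1))$. Integrating shows that the total weight determines $x$.

For the natural gradient flow, $\frac d{dt}\log\pi=f+\gamma PV_f^\pi-V_f^\pi$. A schedule of total weight $q$ from $\pi_{\rm in}$ therefore ends at $\log\pi=\log\pi_{\rm in}+f_q+\gamma PW-W$, for some $W\in\mathbb R^{\mathcal S}$. Normalization requires

$$W(s)=\log\sum_a\pi_{\rm in}(a\mid s)\,e^{f_q(s,a)+\gamma PW(s,a)}.$$

The right side is a $\gamma$-contraction, so $q$ determines $W$ and $\pi$. In both cases the endpoint is that of the single stage $q$, and counting dimensions gives the last claim. ∎

## D Proof of Theorem 4.5

We use three classical results. For the first two, see Agrachev & Sachkov (2004, Chapter 5). The *Lie rank* at a point is the dimension of the span of the given vector fields and their iterated brackets.

- **Nagano.** For real analytic fields, the Lie rank is constant along their flows.
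- **Chow–Rashevskii.** If the Lie rank is full on a connected manifold, any two points are joined by finitely many forward and backward flows.
- **Darboux–Jouanolou** (Jouanolou, 1979; Llibre & Zhang, 2010). A polynomial vector field on $\mathbb C^n$ with infinitely many irreducible invariant algebraic hypersurfaces has a nonconstant rational first integral.

**Coordinates.** Let $n=Sm$. For $i=(s,a)$ with $a\ge1$, put $p_i=\pi(a\mid s)/\pi(0\mid s)$. Let $\Gamma$ be the Gram matrix of the vectors $\varphi(s,a)-\varphi(s,0)$. Training on $f$ induces the field $X_f$ given by

$$\dot p_i=p_i(\Gamma g_f)_i,\qquad g_f(s,a)=d^\pi(s)\,\pi(a\mid s)\,\mathrm{Adv}^\pi_f(s,a).$$

It is rational, with a denominator that has no zero on the closed positive orthant. Write $X=X_{c_1}$ and $Y=X_{c_2}$.

Near $p=0$ we have $(g_f)_i=p_i(\alpha^f_i+O(|p|))$, and $f\mapsto\alpha^f$ is onto by (4). For almost every $c_1$, every $\alpha_i^{c_1}$ is nonzero. In Steps 1 and 2 only, we rescale $p_i$ by $-\alpha_i^{c_1}$. The quadratic parts of $X$ and $Y$ become

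$$X^0:\ \dot p_i=-p_i(\Gamma p)_i,\qquad Y^0:\ \dot p_i=p_i(\Gamma\,\mathrm{diag}(p)\lambda)_i,$$

where $\lambda$ is an onto linear function of $c_2$.

**Generic features.** Put $\bar p=\Gamma^{-1}\mathbf 1$ and $M=\Gamma\,\mathrm{diag}(\bar p)$, so that $M\mathbf 1=\mathbf 1$. We require that $\Gamma$ be invertible, that every $\bar p_i$ be nonzero, and that the eigenvalues $\mu_1=1,\mu_2,\dots,\mu_n$ of $M$ be linearly independent over $\mathbb Q$.

These conditions hold for almost every $\varphi$. For $\nu\in\mathbb Z^n\setminus\{0\}$, the product over permutations $\sigma$ of $\sum_i\nu_i\mu_{\sigma(i)}$ is symmetric in the eigenvalues, and hence rational in $\varphi$. So the conditions ask that countably many rational functions not vanish. None vanishes identically: take a positive definite $\Gamma$ with $\Gamma\mathbf 1=\mathbf 1$ and rationally independent eigenvalues, for which $M=\Gamma$. Features of dimension at least $n$ can realize this $\Gamma$.

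**Step 1: the Lie rank is full almost everywhere.** The curve $\bar p/t$ is a trajectory of $X^0$. Along it, in the coordinates $\log|p_i|$, the Jacobian of $X^0$ is $-M/t$ and $Y^0=M\lambda/t$. By induction,

$$\mathrm{ad}_{X^0}^jY^0=t^{-j-1}(M-1)\cdots(M-j)M\lambda.$$

The eigenvalues of $M$ are distinct and nonzero. So for almost every $\lambda$, these vectors for $j=0,\dots,n-1$ form a basis.

Now let $W=\det(Y,\mathrm{ad}_XY,\dots,\mathrm{ad}_X^{n-1}Y)$. Its lowest-degree part at $p=0$ is the same determinant for $X^0,Y^0$. Hence $W$ is a nonzero rational function.

**Step 2: $X$ has no nonconstant rational first integral.** The *initial form* of a nonzero rational function at a point is the ratio of the lowest-degree Taylor terms of its numerator and denominator. If the initial form of $I$ is a constant $b$, then either $I=b$ or the initial form of $I-b$ has positive degree.

First let $I_0\ne0$ be a rational first integral of $X^0$ that is homogeneous of degree $e$. With $\mathcal E=\sum_ip_i\partial_{p_i}$,

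$$\mathcal EI_0=eI_0,\qquad(X^0+\mathcal E)I_0=eI_0.\tag{12}$$

The field $X^0+\mathcal E$ vanishes at $\bar p$. Its Jacobian there is $-M^\top$, and $M^\top\bar p=\bar p$. Choose complex affine coordinates $\xi$ centered at $\bar p$ that diagonalize this Jacobian, with $\partial_{\xi_1}=\bar p$.

Let $I_1$ be the initial form of $I_0$ at $\bar p$. The lowest-order terms of (12) give

$$\partial_{\xi_1}I_1=0,\qquad \mathcal LI_1=-eI_1,\qquad\text{where }\mathcal L=\sum_i\mu_i\xi_i\partial_{\xi_i}.$$

Write $I_1=F/G$ in lowest terms. The second equation shows that $F$ divides $\mathcal LF$ and $G$ divides $\mathcal LG$. Since $\mathcal L$ does not raise degrees, both are eigenvectors of $\mathcal L$. Distinct monomials have distinct eigenvalues, so $I_1=b\,\xi^\nu$ for some $\nu\in\mathbb Z^n$.

The two equations now say that $\nu_1=0$ and $e\mu_1+\sum_{i\ge2}\nu_i\mu_i=0$. Rational independence forces $e=0$ and $\nu=0$, so $I_1=b$. The function $I_0-b$ is again a homogeneous first integral. If it were nonzero, its initial form would be both constant and of positive degree. Hence $I_0=b$.

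Now let $I\ne0$ be a rational first integral of $X$. Its initial form at $0$ is a homogeneous first integral of $X^0$, and hence a constant $b$. Applying the same reasoning to $I-b$ gives $I=b$.

**Step 3: the exceptional set does not separate the policies.** Clear the denominator of $X$. By Step 2 and Darboux–Jouanolou, it has finitely many irreducible invariant hypersurfaces $\{F_j=0\}$. For each one that contains a point of the positive orthant with $\nabla F_j\ne0$, fix such a point $p^j$.

At an interior policy, $f\mapsto X_f(p)$ is onto $\mathbb R^n$. This holds because any $f$ with $\sum_a\pi(a\mid s)f(s,a)=0$ for all $s$ is its own advantage. So almost every $c_2$ satisfies $YF_j(p^j)\ne0$ for all these $j$.

Let $\Sigma$ be the subset of the positive orthant where the Lie rank of $X,Y$ is below $n$. It is cut out by polynomial equations and lies in $\{W=0\}$. By Nagano's theorem, both flows preserve it.

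Suppose that $\dim\Sigma=n-1$. In some open set, $\Sigma$ is then a connected analytic hypersurface $\Sigma'$, and $X$ and $Y$ are tangent to it. Some irreducible complex factor $F$ of the numerator of $W$ vanishes on $\Sigma'$. Having real dimension $n-1$, $\Sigma'$ is Zariski dense in $\{F=0\}$. It therefore contains a point with $\nabla F\ne0$, and the numerators of $XF$ and $YF$ vanish on all of $\{F=0\}$. So $F$ is one of the $F_j$ and $YF_j(p^j)=0$, a contradiction.

Thus $\Sigma$ is a relatively closed semialgebraic set of codimension at least two, and its complement in the orthant is connected. Chow–Rashevskii applies to that complement and gives the schedule. ∎

## E Proof of Theorem 5.1

In this appendix, constants $C$ and the polynomials written $\mathrm{poly}$ depend only on $A$ and $H$. Every stage below uses a combination of the candidates (3) with bounded coefficients. After a constant slowdown it is a convex combination of them, and mixing in the zero reward makes its duration an integer.

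### E.1 Coordinates for One State

Let $\bar w$ be the mean of $w_1,\dots,w_m$. Use the coordinates $x=(\xi,\zeta)$, where $\xi=\bar w-w_0$ and $\zeta_a=\bar w-w_a$ for $a\ge1$. The entries of $\zeta$ sum to zero.

From $\prod_aw_a=1$ we get $|x|/C\le\max_aw_a\le1+C|x|$ and $\min_aw_a\le(\max_aw_a)^{-1/m}$. Therefore

$$\max\{1,(|x|/C)^{1/m}\}\le Z\le C(1+|x|)^m.\tag{13}$$

Also $\sum_a\pi_a\,dw_a=0$, so $|dw|\le C|dx|$. It follows that $Z$ and the coordinate changes between $\theta$ and $x$ have derivatives bounded by $\mathrm{poly}(1+|x|)$.

Define the *clock* $\tau(\xi,\zeta)=\int_0^\xi Z(\xi',\zeta)\,d\xi'$.

**Lemma E.1.** *If $\xi\ge2|\zeta|+2$, then $(1+|\nabla_\zeta\tau|)/Z\le\mathrm{poly}(1+|\zeta|)/\xi$.*

*Proof.* Here $w_0\le1$, and $w_a=w_0+\xi-\zeta_a\in[\xi/2,2\xi]$ for $a\ge1$. Thus

$$Z=\prod_{a\ge1}w_a+\sum_{a\ge1}1/w_a\ge(\xi/2)^m.$$

Under a unit variation $d\zeta$, we have $dw_a=dw_0-d\zeta_a$ and $dw_0=\sum_{a\ge1}\pi_a\,d\zeta_a=O(1/\xi)$. Since $\sum_ad\zeta_a=0$,

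$$\sum_{a\ge1}\frac{dw_a}{w_a}=O(\xi^{-2})-\sum_{a\ge1}\left(\frac1{w_a}-\frac1\xi\right)d\zeta_a=O\big((1+|\zeta|)\xi^{-2}\big).$$

So $|\nabla_\zeta Z|\le C(1+|\zeta|)\xi^{m-2}$. Integrate over $\xi'$, using the general derivative bound for $\xi'\le2|\zeta|+2$. Since $m\ge2$, this gives $|\nabla_\zeta\tau|\le\mathrm{poly}(1+|\zeta|)\xi^{m-1}$. ∎

Consider a bounded reward supported on layer $h$. Later layers have zero gradient, and (2) gives $|\dot x|\le C$ at every state. At a state $s$ of layer $h$ we have $Q(s,\cdot)=f(s,\cdot)$, which gives two kinds of motion.

- A *push*, with reward $g\,\mathbb 1\{a=0\}$, has $\dot\zeta=0$ and $\dot\tau=d^\pi(s)g$.
- A *slide*, with reward $(0,v)$ and $\sum_av_a=0$, has $\dot\xi=0$ and $\dot\zeta=d^\pi(s)v/Z$.

### E.2 Moving One State

**Lemma E.2.** *Suppose that the occupancies in a layer are constants $d_s\in[\mu,1]$. Let $B\ge2/\mu$ bound all $|x_s|$ in the layer and the norm of a target $x'$. For any state $s_0$ of the layer, eight stages of total duration $\mathrm{poly}(B)$ bring $x_{s_0}$ within $1/B$ of $x'$ and return every other $x_s$ within $1/B$ of its start. Perturbing the velocities by at most $\nu\le1/\mathrm{poly}(B)$ changes the endpoints by at most $\mathrm{poly}(B)\nu$.*

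*Proof.* Note that $S\le1/\mu\le B$. An *isolated slide* has three stages: push with $g_s=(j(s)-j(s_0))^2/S^2$ for time $t$, slide, and push with $-g_s$ for time $t$.

The state $s_0$ feels only the slide. By (13), a slide of duration $\mathrm{poly}(B)$ can move its $\zeta$ to any prescribed point of norm $\mathrm{poly}(B)$.

At every other state, the first push raises the clock by at least $\mu t/S^2$. For a large enough polynomial $t$, (13) gives $\xi_s\ge t^{1/A}/\mathrm{poly}(B)$. By Lemma E.1, the slide then changes $(\tau_s,\zeta_s)$ by at most $\mathrm{poly}(B)t^{-1/A}$. The last push subtracts exactly what the first added to the clock.

Write $x_{s_0}=(\xi,\zeta)$ and $x'=(\xi',\zeta')$, and put $\beta=(\tau(\xi',\zeta)-\tau(\xi,\zeta))/d_{s_0}$. Proceed as follows.

1. Push all states with total weight $\beta$. This takes $s_0$ to $(\xi',\zeta)$.
2. Use an isolated slide to make $|\zeta_{s_0}|$ so large that (13) gives $Z\ge B|\beta|$.
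3. Push all states with total weight $-\beta$. This moves $s_0$ by at most $1/B$.
4. Use an isolated slide to take $\zeta_{s_0}$ to $\zeta'$.

At the other states, the clock changes in steps 1 and 3 cancel. Since $\partial_\xi\tau\ge1$, their net displacement in $x$ is at most $\mathrm{poly}(B)t^{-1/A}$. A polynomial $t$ makes this at most $1/B$.

For stability, observe that every stage has the form $\dot x=b/Z(x)$ with $b$ constant and bounded. Its flow for time $t'$ is $x+\sigma b$, where $\int_0^\sigma Z(x+\lambda b)\,d\lambda=t'$. Since $Z\ge1$, we have $\sigma\le t'$ and $|\nabla_x\sigma|\le\int_0^\sigma|\nabla Z|\,d\lambda$. All these flow maps are therefore $\mathrm{poly}(B)$-Lipschitz near the trajectories. Variation of constants over the eight stages gives the last claim. ∎

### E.3 All Layers

Mix the target with the uniform policy, with weight $\epsilon/2$. Its coordinates then satisfy $|x'_s|\le C/\epsilon$, and accuracy $1/\mathrm{poly}(1/\epsilon)$ in $x$ is enough. We treat the layers in the order $h=H,\dots,1$. Work on layer $h$ uses only rewards on layers up to $h$, so finished layers do not move.

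Suppose that the time spent so far is polynomial in $1/(\mu\epsilon)$. Since $|\dot x|\le C$, all coordinates are polynomially bounded too. Choose a polynomial $B$ that exceeds all current and target norms by at least $1$, and for which $2S/B$ is below half the required accuracy. We will apply Lemma E.2 to each state of layer $h$ in turn, reading the current parameters each time. This takes a polynomial time $T_h$ and tolerates velocity errors of an inverse polynomial size $\nu_h$.

Before doing so, we make the occupancies in layer $h$ nearly constant. For $l=h-1,\dots,1$, push all states of layer $l$ with $g=1$. Their clocks grow at rate at least $\mu$, their $\zeta$ coordinates stay fixed, and later layers do not move. By (13), a polynomial time makes

$$\xi_s-|\zeta_s|\ge C(T_h+1/\nu_h)$$

throughout layer $l$, for any prescribed constant $C$.

During the following $T_h$ units of work on layer $h$, each of these coordinates moves by $O(T_h)$. So every earlier state keeps $w_a-w_0\ge C/\nu_h$ for $a\ge1$, and hence $\pi_a\le\nu_h/C$. The occupancies in layer $h$ thus stay within $HA\nu_h/C$ of their values under the policy that always plays action $0$. For large $C$, Lemma E.2 applies with these values as the $d_s$.

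The construction composes $O(H^2)$ polynomial bounds, so its total duration $T$ is polynomial in $1/(\mu\epsilon)$. Throughout, $|x|\le CT$. An additional error $\nu_0$ in $\dot\theta$ therefore changes $\dot x$ and $\dot\tau$ by at most $\mathrm{poly}(T)\nu_0$. All the estimates above survive for a small enough inverse polynomial $\nu_0$.

Lemma B.1 achieves this error with probability at least $1-\delta$, with $\ell$ polynomial in $1/(\mu\epsilon)$ and $\ln(2/\delta)$. The number of episodes is $T\ell^2$. ∎
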